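# Sharp Domains of Analyticity for the Weighted Barrier Recourse Function and Its Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mehrotra and Ozevin [7] proved that the barrier recourse function of a two-stage stochastic linear program is real analytic. We ask how far this function and the weighted central path extend into the complex domain, uniformly over the problem data. We determine the exact common domain of the weighted centers of all primal and dual strictly feasible linear programs with $N\ge2$ variables. In the square roots of the weights it is an intersection of $N$ second-order cones. For a strictly feasible problem with $K$ equally likely scenarios, $n$ first-stage variables and $\hat n$ second-stage variables, the weighted central path is therefore holomorphic for $|\arg\mu|<2\arcsin(1/\sqrt{K(n+\hat n)})$. The barrier recourse function of a scenario is holomorphic in the complex Dikin ellipsoid of radius $1/\sqrt2$. Under complete recourse, strict dual feasibility, integrability and a uniform Lipschitz bound, the expected barrier recourse function is holomorphic in a tube that depends only on $\mu$ and the slopes of the recourse functions. If the first-stage set is also bounded and strictly feasible, the central path is holomorphic in a cusp independent of the probabilities. The angle, the radius, the width of the tube and the leading constant of the cusp are all best possible.

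**Key Words:** two-stage stochastic programming, weighted barrier, central path, analytic continuation, self-concordance

## 1. Introduction

The decomposition algorithms of Zhao [12] and of Mehrotra and Ozevin [7; 8] replace each recourse function by the optimal value of a second-stage centering problem. They then follow a central path in the first-stage variables. The weighted algorithm in [7] multiplies each second-stage barrier by the probability of its scenario, so that the smoothed objective is defined for continuous distributions as well. With $K$ equally likely scenarios, its short-step version reduces the barrier parameter $\mu$ by a fraction of order $1/\sqrt{K(n+\hat n)}$ per iteration. For the standard barrier of [12] the fraction is of order $1/\sqrt{n+K\hat n}$.

To differentiate under the expectation, [7] bounds all derivatives of the second-stage solutions by Catalan numbers and concludes that the expected barrier recourse function is real analytic. This raises a question: where can the complex singularities of these functions lie? Their location determines the true growth of the derivatives and the longest step for which a Taylor predictor converges.

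Derivative recursions of this kind go back to Monteiro, Adler and Resende [9]; see also Zhao and Zhu [13]. Read in the local norm, the recursion in [7, Lemma 4.1] gives a radius of convergence of $1/4$ in the first-stage variables. Applied to the standard central path of a problem with $N$ variables, it gives a relative radius of $1/(4\sqrt N)$ in $\mu$. Such majorants give lower estimates and do not locate singularities. Analyticity at the endpoint $\mu=0$ is studied in [4; 2]. On the algebraic side, Varchenko [11] showed that the critical points of a real logarithmic barrier with positive weights are real and nondegenerate. De Loera, Sturmfels and Vinzant [3] study the complex central curve. Kayser, Kretschmer and Telen [6] study the complex weights at which a given hyperplane arrangement has a degenerate critical point. To our knowledge, the largest domains that are free of singularities for all data have not been determined.

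We prove four sharp results.

1. For strictly feasible linear programs, we find the exact common domain of the weighted center as a function of all its weights (Theorem 3.1). The two step lengths above are, up to constant factors, the angles of the sectors that the two barriers cut out of this domain. The exact relative radius for the standard path is $2\sqrt{N-1}/N$.
2. At a strictly feasible point, the exact worst-case radius for the second-stage solutions is $1/\sqrt2$ (Theorem 4.1). The growth rate $4^k$ of the Catalan bound is replaced by $2^{k/2}$.
3. Under complete recourse and the other conditions in A3 below, the expected barrier recourse function extends to a tube of optimal width (Theorem 5.1). The real part of its Hessian stays positive semidefinite throughout the tube. Unlike the estimates in [7], the width involves neither $\hat n$ nor an interiority constant.
4. If the first-stage set is also bounded and strictly feasible, the central path extends to a cusp for every distribution, and the leading constant is optimal (Theorem 6.1 and Proposition 6.1). The probabilistic self-concordance assumption of [7] is not used.

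The proofs start from the orthogonality of the imaginary parts of primal and dual solutions, which is the usual way to show that critical points are real. We use it quantitatively, to control the arguments of complex solutions. The square-root coordinates for the weights come from the target-following methods of Jansen, Roos, Terlaky and Vial [5].

Section 2 introduces the formulations and two basic facts about complex solutions. Section 3 treats the central path under finite support. Sections 4 and 5 treat the recourse function of one scenario and its expectation. Section 6 treats the central path under an arbitrary distribution. Appendix A contains the tools from complex analysis, and Appendix B proves the inequality that yields the constant $1/\sqrt2$.

## 2. Barrier Recourse Formulations and Their Complex Solutions

### 2.1 Assumptions and Notation

Let $\mathcal P=\{x\in\mathbb R^n \mid Ax=b,\ x\ge0\}$. We consider

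$$\min_{x\in\mathcal P}\ c^Tx+E[\tilde\rho^\xi(x)],\qquad \tilde\rho^\xi(x):=\min\{p^{\xi T}y\mid W^\xi y=h^\xi-T^\xi x,\ y\in\mathbb R^{\hat n}_+\}.$$

For $\mu>0$ the barrier recourse function is

$$\rho^\xi(\mu,x):=\min\Big\{p^{\xi T}y-\mu\sum_j\ln y_j\ \Big|\ W^\xi y=h^\xi-T^\xi x\Big\}.$$

The weighted central path $x(\mu)$ minimizes $c^Tx-\mu\sum_j\ln x_j+E[\rho^\xi(\mu,x)]$ over $\mathcal P$.

We omit $\xi$ when a scenario is fixed. With $q=h-Tx$, the second-stage centering equations are

$$Wy=q,\qquad W^Tz+s=p,\qquad y_js_j=\mu\quad(j=1,\dots,\hat n).\tag{2.1}$$

At their positive solution, with $Y=\operatorname{diag}(y)$ and $S=\operatorname{diag}(s)$, we have [7, (3.7)–(3.8)]

$$\nabla\rho=-T^Tz,\qquad \nabla^2\rho=T^T(WYS^{-1}W^T)^{-1}T.\tag{2.2}$$

Let $\mathcal D^\xi=\{z\mid W^{\xi T}z\le p^\xi\}$, and define the widths

$$\omega^\xi(q):=\sup_{z,z'\in\mathcal D^\xi}q^T(z-z'),\qquad \bar\omega(d):=\sup_\xi\omega^\xi(T^\xi d).$$

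Assumption A1 holds throughout. The others are used only where stated.

**A1** The matrices $A$ and $W^\xi$ have linearly independent rows.

**A2** There are $K$ scenarios with positive probabilities $\pi^1,\dots,\pi^K$, and the extensive form and its dual are strictly feasible.

**A3** Every $\mathcal D^\xi$ is bounded and contains a point with $W^{\xi T}z<p^\xi$. The seminorm $\bar\omega$ is finite. The function $\rho^\xi(\mu,x)$ is integrable in $\xi$ for all $\mu>0$ and $x\in\mathbb R^n$.

**A4** The set $\mathcal P$ is bounded and contains a positive point.

Boundedness of $\mathcal D^\xi$ is the complete recourse condition. Under A3, (2.1) has a unique positive solution for every real $q$. If every $\tilde\rho^\xi$ is $\Lambda$-Lipschitz on $\mathbb R^n$, then $\bar\omega(d)\le2\Lambda\|d\|$.

Norms without a subscript are Euclidean, $e$ is the vector of ones, and the transpose does not conjugate. Real and imaginary parts are taken entrywise.

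### 2.2 The Weighted and the Standard Central Paths

A strictly feasible primal-dual pair of linear programs with $N$ variables is described by a subspace $L\subseteq\mathbb R^N$ and vectors $y^0,s^0>0$. Its weighted centers solve

$$y\in y^0+L,\qquad s\in s^0+L^\perp,\qquad y_js_j=v_j^2\quad(j=1,\dots,N).\tag{2.3}$$

For each real $v>0$ there is exactly one positive solution (see [5]). For complex $v$ we read (2.3) with the complex spans of $L$ and $L^\perp$.

Under A2 the extensive form is such a pair, with $N=n+K\hat n$. Both central paths are given by $v_j=\sqrt{\mu w_j}$. For the weighted barrier, $w_j=1$ on the first-stage variables and $w_j=\pi^i$ on the variables of scenario $i$. Hence

$$\sum_jw_j=\vartheta:=n+\hat n,\qquad \min_jw_j=\pi_{\min}:=\min_i\pi^i.$$

For the standard barrier all $w_j=1$.

### 2.3 Two Properties of Complex Solutions

**Lemma 2.1** *Let $y,s\in\mathbb C^N$ have nonzero entries.*

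*(i) Suppose the ratios $y_j/s_j$ lie in an open half-plane whose boundary contains $0$. If $\Delta y$ and $\Delta s$ lie in the complex spans of $L$ and $L^\perp$, and $s_j\Delta y_j+y_j\Delta s_j=0$ for all $j$, then $\Delta y=\Delta s=0$.*

*(ii) If $y_j=v_j\zeta_j$, $s_j=v_j/\zeta_j$ and $\chi_j=\arg\zeta_j$, then*

$$\operatorname{Im}y_j\,\operatorname{Im}s_j=(\operatorname{Im}v_j)^2-|v_j|^2\sin^2\chi_j.\tag{2.4}$$

*In particular, every such solution of (2.3) satisfies*

$$\sum_j|v_j|^2\sin^2\chi_j=\|\operatorname{Im}v\|^2.\tag{2.5}$$

**Proof.** Since $L$ is real, $0=\overline{\Delta s}^{\,T}\Delta y=-\sum_j|\Delta s_j|^2y_j/s_j$. This proves (i). Equation (2.4) is the identity $\sin(\phi+\chi)\sin(\phi-\chi)=\sin^2\phi-\sin^2\chi$ with $\phi=\arg v_j$. Summing it gives (2.5), because $\operatorname{Im}y\in L$ and $\operatorname{Im}s\in L^\perp$. □

Part (i) says that the Jacobian of (2.3) is nonsingular. It applies to (2.1) with $L=\ker W$.

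## 3. Analyticity of the Central Path under Finite Support

### 3.1 The Common Domain of the Weighted Centers

Write $v_{-k}$ for $v$ with its $k$th entry deleted, and define the open convex cone

$$\mathcal V_N:=\{v\in\mathbb C^N\mid \|\operatorname{Im}v_{-k}\|<\operatorname{Re}v_k,\ k=1,\dots,N\}.\tag{3.1}$$

Equivalently, $v\in\mathcal V_N$ when $\operatorname{Re}v>0$ and $\|\operatorname{Im}v\|<\min_j|v_j|$.

**Theorem 3.1** *Let $N\ge2$.*

*(i) For every strictly feasible primal-dual pair, the positive solution of (2.3) extends holomorphically to $\mathcal V_N$. The extension satisfies $\operatorname{Re}(y_j/v_j)>0$ and $\sum_j\sin^2\arg(y_j/v_j)<1$.*

*(ii) For every connected open set strictly containing $\mathcal V_N$, there is a strictly feasible pair with $\dim L=1$ whose solution has no holomorphic extension to that set.*

**Proof of (i).** Call a solution of (2.3) *principal* if every $\zeta_j=y_j/v_j$ has positive real part. We verify the three conditions of Lemma A.1 for the principal solutions over $\mathcal V_N$.

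Let $\phi_j=\arg v_j$ and $\kappa=\|\operatorname{Im}v\|/\min_j|v_j|<1$. By (2.5) and the definition of $\kappa$,

$$\sum_j\sin^2\chi_j\le\kappa^2,\qquad \sum_j\sin^2\phi_j\le\kappa^2.\tag{3.2}$$

Two angles in $[0,\pi/2)$ whose squared sines sum to less than one have sum less than $\pi/2$. Thus $|\chi_j-\chi_k|<\pi/2$ for all $j,k$. The ratios $y_j/s_j=\zeta_j^2$ therefore lie in an open half-plane, and the Jacobian is nonsingular.

Next let $v$ range over a compact subset of $\mathcal V_N$. By (3.2), there is an $\epsilon\in(0,\pi/2)$ such that $|\chi_j|$, $|\phi_j|$, $|\chi_j-\chi_k|$ and $|\phi_j-\phi_k|$ are all at most $(\pi-\epsilon)/2$. The arguments $\phi_j+\chi_j$ of the $y_j$ then lie in a subinterval of $[-\pi+\epsilon,\pi-\epsilon]$ of length at most $\pi-\epsilon$. Hence $a:=s^{0T}y$ satisfies

$$|a|\ge\sin(\epsilon/2)\sum_js_j^0|y_j|,\qquad \operatorname{Re}a\ge-|\operatorname{Im}a|\cot\epsilon.\tag{3.3}$$

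The corresponding bounds hold for $a':=y^{0T}s$. Both $y-y^0$ and $\bar y-y^0$ have zero product with $s-s^0$, so

$$a+a'=y^Ts+y^{0T}s^0,\qquad \bar a+a'=\bar y^Ts+y^{0T}s^0.\tag{3.4}$$

The right sides are bounded, because $|y_js_j|=|v_j|^2$. Thus $\operatorname{Im}a$, $\operatorname{Im}a'$ and $\operatorname{Re}(a+a')$ are bounded. By (3.3), so are $a$, $a'$, $y$ and $s$. A limit of principal solutions has nonzero entries and $|\chi_j|\le(\pi-\epsilon)/2$, so it is principal. This proves the compactness condition.

Finally, for real $v>0$, (2.5) forces $\chi=0$. The only principal solution is then the positive one. □

**Proof of (ii).** Call a boundary point $v^*=\alpha+i\beta$ *regular* if $\alpha>0$ and exactly one inequality in (3.1) is an equality. Regular points are dense in the boundary. Indeed, if inequality $k$ is an equality, we can perturb $\beta_{-k}$ to be nonzero, reset $\alpha_k=\|\beta_{-k}\|$, and slightly increase the other $\alpha_j$. A larger connected open set meets the boundary and so contains a regular point. It suffices to construct a pair that is singular there.

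After renumbering, $\alpha_1=\|\beta_{-1}\|$, $\beta_2\ne0$, and $\alpha_j>|\beta_1|$ for $j\ge2$. Principal solutions commute with conjugation, so we may assume $\beta_1\le0$. Set

$$y^*=(iv_1^*,v_2^*,\dots,v_N^*),\qquad s^*=(-iv_1^*,v_2^*,\dots,v_N^*),\qquad \ell=\operatorname{Im}y^*=(\alpha_1,\beta_2,\dots,\beta_N).$$

Then $\ell^Ts^*=\alpha^T\beta$ is real. Take the primal line $\operatorname{Re}y^*+\mathbb R\ell$ and the dual hyperplane $\ell^Ts=\alpha^T\beta$.

The point $\operatorname{Re}y^*+t\ell$ is positive for small $t>0$. The hyperplane contains a positive point if $\ell$ has a negative entry. It also does if $\ell\ge0$, since then

$$\alpha^T\beta>|\beta_1|\Big(\sum_{j\ge2}\beta_j-\alpha_1\Big)\ge0.$$

The pair is therefore strictly feasible, and $(y^*,s^*)$ solves (2.3) at $v^*$.

We show that $(y^*,s^*)$ is a limit of principal solutions. For small $\epsilon>0$ the point

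$$s=s^*+\epsilon\beta_2v_2^*\,(\beta_2,-\alpha_1,0,\dots,0)$$

lies in the complex dual hyperplane, and $s_j/y_j^*>0$ for $j\ge2$. The ratio $s_1/y_1^*=-1-i\epsilon\beta_2^2v_2^*/v_1^*$ has negative imaginary part, because $\alpha_1\alpha_2+\beta_1\beta_2>0$. Let $\zeta_j$ be the square root of $y_j^*/s_j$ with positive real part, and let $v_j=y_j^*/\zeta_j$. As $\epsilon\to0$, we have $\zeta_1\to i$ and $v\to v^*$. By (2.5),

$$\|\operatorname{Im}v\|^2=|v_1|^2\sin^2\chi_1<|v_1|^2.$$

The other inequalities in (3.1) hold by continuity. Thus $v\in\mathcal V_N$, and $(y^*,s)$ is its principal solution.

A holomorphic extension would consequently take the value $(y^*,s^*)$ at $v^*$. Its derivative with respect to $v_1$ would satisfy $y'=t\ell$ for some $t\in\mathbb C$, $\ell^Ts'=0$, and $s_j^*y_j'+y_j^*s_j'=2v_1^*\delta_{1j}$. Multiplying the last equation by $\ell_j/y_j^*$ and summing gives

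$$0=t(\|\beta_{-1}\|^2-\alpha_1^2)=-2i\alpha_1,$$

which is impossible. □

The Jacobian argument uses $\chi_j$ only modulo $\pi$, and it does not use positivity of $y^0$ or $s^0$. Hence every complex solution of (2.3) is nondegenerate when $v\in\mathcal V_N$, for arbitrary real $y^0,s^0$. Taking $s^0=0$ extends the nondegeneracy part of Varchenko's theorem to the complex weights $v_j^2$.

### 3.2 The Sectors of the Weighted and the Standard Barrier

**Theorem 3.2** *Suppose A2 holds. For the weighted and the standard barrier, respectively, let*

$$\theta_*=2\arcsin\sqrt{\frac{\pi_{\min}}{n+\hat n}}\qquad\text{and}\qquad \theta_*=2\arcsin\frac1{\sqrt{n+K\hat n}}.$$

*(i) The primal-dual central path extends holomorphically to the sector $|\arg\mu|<\theta_*$.*

*(ii) For all $n,\hat n\ge1$ and all probabilities, there is a problem for which $x(\mu)$ has a branch point on each boundary ray.*

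*(iii) Let $f(\tau)\in\mathbb R^N$ be the vector of logarithms of all primal variables at $\mu=\mu_0e^\tau$. Let $f_k$ be its Taylor polynomial of degree $k\ge1$ at $\tau=0$. For $|\tau|\le\lambda\theta_*$ with $\lambda<1$,*

$$\|f(\tau)-f_k(\tau)\|\le\frac{\pi}{\sqrt2}\,\frac{\lambda^{k+1}}{\sqrt{1-\lambda^2}}.$$

**Proof.** With $\theta=\arg\mu$, the vector $v_j=\sqrt{\mu w_j}$ lies in $\mathcal V_N$ exactly when $\sin^2(\theta/2)\sum_jw_j<\min_jw_j$. This proves (i).

For (ii), impose $x_1=\dots=x_n=t$ and $c^Tx=t$, and take $W^i=I$, $p^i=0$. Choose $h^i,T^i$ so that all second-stage variables equal $t$, except one variable of a least likely scenario, which equals $1-t$. With $\sigma=\sum_jw_j$ and $w=\min_jw_j$, the path satisfies

$$1=\frac{\mu(\sigma-w)}t-\frac{\mu w}{1-t},\qquad\text{that is,}\qquad t^2-(1+\mu\sigma)t+\mu(\sigma-w)=0.$$

The discriminant is $1-2\mu\sigma\cos\theta_*+\mu^2\sigma^2$. It has simple zeros at $\mu=e^{\pm i\theta_*}/\sigma$.

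For (iii), $f$ differs from $\log\zeta=\sum_lc_l\tau^l$ by an affine function, and the vectors $c_l$ are real. On $|\tau|<\theta_*$,

$$\|\operatorname{Im}\log\zeta\|=\|\chi\|\le\frac\pi2\|\sin\chi\|<\frac\pi2.$$

Parseval's identity gives $\sum_{l\ge1}\|c_l\|^2\theta_*^{2l}\le\pi^2/2$. The Cauchy–Schwarz inequality applied to the tail proves (iii). □

The Taylor series in $\mu$ at $\mu_0$ thus has radius at least $\mu_0\sin\theta_*$. Scaling $c$ moves the branch points in (ii) along the rays, so no larger radius holds for all data. For the standard barrier, $\sin\theta_*=2\sqrt{N-1}/N$.

### 3.3 Semidefinite Programs

**Proposition 3.1** *Theorem 3.2(i) also holds for primal and dual strictly feasible two-stage semidefinite programs with finite support, with $n$ and $\hat n$ the orders of the matrix variables.*

**Proof.** In a block with scalar target $v^2=\mu w$, write $Y=vZ$ and $S=vZ^{-1}$. Call a solution principal if $\operatorname{Re}Z\succ0$ in every block. Simultaneous diagonalization gives $Z=C\operatorname{diag}(e^{i\chi_k})C^T$ with $C$ real and invertible and $|\chi_k|<\pi/2$. The proof of Theorem 3.1(i) then needs three substitutions.

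First, $\operatorname{tr}(\operatorname{Im}Y\operatorname{Im}S)$ is the sum of the scalar expressions (2.4). Hence (2.5) and (3.2) hold, with each target repeated according to the order of its block.

Second, the linearized equation is $\Delta Y=-Z\,\Delta S\,Z$, and

$$\operatorname{tr}(\overline{\Delta S}\,\Delta Y)=-\sum_{k,l}|(C^T\Delta S\,C)_{kl}|^2e^{i(\chi_k+\chi_l)}.$$

The exponentials from all blocks lie in one open half-plane, so the Jacobian is nonsingular.

Third, $\operatorname{tr}(S^0Y)=\sum_k(C^TS^0C)_{kk}\,ve^{i\chi_k}$ has positive coefficients, and similarly for $\operatorname{tr}(Y^0S)$. Thus (3.3)–(3.4) bound $C$ and $C^{-1}$, which gives compactness. □

## 4. The Radius of Convergence of the Second-Stage Solutions

Fix a scenario, $\mu>0$, and a real $x$ at which (2.1) has a positive solution $(y^0,z^0,s^0)$. For $d\in\mathbb C^n$ define the Dikin seminorm

$$\|d\|_x:=\big(\bar d^{\,T}\nabla^2\rho(\mu,x)\,d/\mu\big)^{1/2}.$$

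**Theorem 4.1** *(i) The functions $y,z,s$ and $\rho(\mu,\cdot)$ extend holomorphically to $\{x+d\mid \|d\|_x<1/\sqrt2\}$. On this set $|\arg s_j|<\pi/4$ for all $j$, and $\operatorname{Re}\nabla^2\rho\succeq0$.*

*(ii) For real $d,u$ and $k\ge1$, the derivatives at $x$ satisfy*

$$\|(Y^0)^{-1}\nabla^ky[d,\dots,d]\|,\ \ \|(S^0)^{-1}\nabla^ks[d,\dots,d]\|\ \le\ (1+\sqrt2)\,k!\,(\sqrt2\,\|d\|_x)^k,$$

$$|\nabla^{k+2}\rho[u,u,d,\dots,d]|\le2\,k!\,(\sqrt2\,\|d\|_x)^k\,\nabla^2\rho[u,u].$$

*(iii) The radius $1/\sqrt2$ cannot be increased and the base $\sqrt2$ cannot be decreased, even for $n=1$ and $\hat n=2$.*

**Proof.** Scaling the variables and the cost, we may assume $\mu=1$ and $y^0=s^0=e$. We treat the complex right-hand side $q$ as the parameter. Let $q^0=We$ and

$$\nu:=\|(WW^T)^{-1/2}(q-q^0)\|.$$

By (2.2), $\nu=\|d\|_x$ when $q=q^0-Td$.

We apply Lemma A.1 over $\{\nu<1/\sqrt2\}$ to the solutions of (2.1) with $|\arg s_j|<\pi/4$ for all $j$. At these solutions $y_j/s_j=s_j^{-2}$ has positive real part, so the Jacobian is nonsingular.

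Consider any solution with $|\arg s_j|\le\pi/4$ for all $j$. Let $P$ be the orthogonal projection onto the range of $W^T$. Then $P(s-e)=s-e$ and $\|P(e-y)\|=\nu$. Define

$$D:=\sum_j|s_j-1|^2,\qquad B:=\overline{(s-e)}^{\,T}(e-y)=\sum_j\frac{|s_j-1|^2}{s_j}.$$

By the Cauchy–Schwarz inequality,

$$|B|\le\nu\sqrt D.\tag{4.1}$$

Lemma B.1(i) gives $D\le|B|+\sqrt D\,|B|\le\nu\sqrt D+\nu D$. Hence $\sqrt D\le\nu/(1-\nu)$.

Also $y_j-1=-(s_j-1)+(s_j-1)^2/s_j$. Therefore $\|(I-P)(y-e)\|\le|B|$ by Lemma B.1(i), and $\|y-e\|\le\nu(1+\sqrt D)$. Together these bounds give

$$\|s-e\|,\ \|y-e\|\le\frac\nu{1-\nu}<1+\sqrt2.\tag{4.2}$$

If some $|\arg s_j|$ equaled $\pi/4$, then $D>0$, and Lemma B.1(ii) would give $|B|^2\ge D/2$. This contradicts (4.1). The selected solutions over a compact set of parameters thus form a closed and bounded set. At $q^0$, (4.2) leaves only $y=s=e$. Lemma A.1 now gives the extension of $y,z,s$.

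We extend $\rho=p^Ty-\sum_j\log y_j$ using principal logarithms. Formula (2.2) persists by analytic continuation. The complex symmetric matrix $H=WYS^{-1}W^T$ has positive definite real part, and therefore

$$\operatorname{Re}(H^{-1})=H^{-1}(\operatorname{Re}H)\bar H^{-1}\succ0.$$

This proves (i).

The first line of (ii) is Cauchy's estimate applied to (4.2). The second is (A.1) applied to $t\mapsto u^T\nabla^2\rho(\mu,x+td)u$.

For (iii), take the simple recourse problem

$$W=(1,-1),\qquad p=(1,1)^T,\qquad q=x.\tag{4.3}$$

Here $s=(1-z,1+z)$ and $x=2\mu z/(1-z^2)$. Consequently

$$\rho'=z=\frac{x}{\mu+\sqrt{\mu^2+x^2}},\qquad y_{1,2}=\tfrac12\big(\mu\pm x+\sqrt{\mu^2+x^2}\big).$$

At $x=0$ we have $\|d\|_0=|d|/(\sqrt2\mu)$. The branch points $\pm i\mu$ are at Dikin distance exactly $1/\sqrt2$. A smaller base in (ii) would make the Taylor series converge beyond them. □

For $k=1$, self-concordance [10; 12] gives the better constant $2$ in place of $2\sqrt2$ in the last inequality of (ii). Part (iii) concerns the growth in $k$.

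## 5. The Tube of the Expected Barrier Recourse Function

The ellipsoids in Theorem 4.1 vary with the scenario and with $x$. The next theorem gives one domain for all of them.

**Theorem 5.1** *Suppose A3 holds and $\mu>0$. Then $E[\rho^\xi(\mu,\cdot)]$ extends holomorphically to*

$$\mathcal T_\mu:=\{x\in\mathbb C^n\mid\bar\omega(\operatorname{Im}x)<2\mu\},$$

*and the real part of its Hessian is positive semidefinite there. For real $x,d,u$ and $k\ge1$,*

$$|\nabla^{k+2}E[\rho][u,u,d,\dots,d]|\le2\,k!\Big(\frac{\bar\omega(d)}{2\mu}\Big)^k\nabla^2E[\rho][u,u].\tag{5.1}$$

*The constant $2$ in the definition of $\mathcal T_\mu$ cannot be increased.*

For $\Lambda$-Lipschitz recourse functions, the tube contains $\{\|\operatorname{Im}x\|<\mu/\Lambda\}$. The case $k=1$ of (5.1) is generalized self-concordance in the sense of Bach [1].

The proof uses the following lemma. It allows complex $\mu$ because Section 6 needs that case.

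**Lemma 5.1** *Let $\mathcal D$ be bounded. Let $(y,z,s)$ solve (2.1) for a complex $q$ and $\mu=|\mu|e^{i\theta}\ne0$. If $\max_j|\arg s_j|=\pi/4$, then*

$$\omega(\operatorname{Im}q)\ge2|\mu|\,(1-2|\theta|-\hat n\theta^2/2).$$

**Proof.** We may assume that the right side is positive. Let $\beta_j=\arg s_j$. After conjugation, we may assume $\max_j\beta_j=\pi/4$.

The real point $\operatorname{Re}z+t\operatorname{Im}z$ has slack $\operatorname{Re}s+t\operatorname{Im}s$. Since $\mathcal D$ contains no ray, some $\beta_j$ is negative. Put $a=\cot(-\min_j\beta_j)\ge1$. The point lies in $\mathcal D$ for $-1\le t\le a$, so

$$\omega(\operatorname{Im}q)\ge(1+a)\operatorname{Im}q^T\operatorname{Im}z.$$

By (2.1) and (2.4),

$$\operatorname{Im}q^T\operatorname{Im}z=-\operatorname{Im}y^T\operatorname{Im}s=|\mu|\sum_j\big[\sin^2(\beta_j-\theta/2)-\sin^2(\theta/2)\big].$$

The squared sines of the two extreme angles $\beta_j$ sum to $\sigma=\frac12+\frac1{1+a^2}$. Since $\sin^2$ is 1-Lipschitz and $\sigma\ge1/2$, the sum above is at least

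$$\sigma-|\theta|-\hat n\theta^2/4\ \ge\ \sigma\,(1-2|\theta|-\hat n\theta^2/2).$$

The lemma follows from

$$(1+a)\sigma=2+\frac{(a-1)^3}{2(1+a^2)}\ge2.\qquad\square$$

**Proof of Theorem 5.1.** Fix a scenario. We apply Lemma A.1 over $\{q\mid\omega(\operatorname{Im}q)<2\mu\}$ to the solutions of (2.1) with all $|\arg s_j|<\pi/4$. The Jacobian is nonsingular as in Theorem 4.1.

Since $\operatorname{Re}z\pm\operatorname{Im}z\in\mathcal D$, the vectors $z$ and $s$ are bounded. For a strictly feasible dual point $(z^0,s^0)$,

$$s^{0T}y=\hat n\mu+q^T(z-z^0).$$

As $|\arg y_j|<\pi/4$, this bounds $y$ when $q$ is bounded. Lemma 5.1 with $\theta=0$ excludes limits in which some $|\arg s_j|$ equals $\pi/4$. For real $q$, (2.4) gives $\sum_j\sin^2\arg s_j=0$, so the positive solution is the only selected one. Thus each $\rho^\xi(\mu,\cdot)$ is holomorphic on $\mathcal T_\mu$, and $\operatorname{Re}\nabla^2\rho^\xi\succeq0$ as before. The extensions are measurable in $\xi$, since they depend continuously on the data by the implicit function theorem.

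The inclusions $\operatorname{Re}z\pm\operatorname{Im}z\in\mathcal D^\xi$ and (2.2) give

$$|d^T(\nabla\rho^\xi(\mu,x)-\nabla\rho^\xi(\mu,0))|\le2\bar\omega(d)$$

for real $d$ and $x\in\mathcal T_\mu$. Hence there is a constant $C$, independent of $\xi$, such that

$$|\rho^\xi(\mu,x)-\rho^\xi(\mu,0)-\nabla\rho^\xi(\mu,0)^Tx|\le C\|x\|\qquad(x\in\mathcal T_\mu).$$

Taking $x$ to be the unit vectors shows that $\nabla\rho^\xi(\mu,0)$ is integrable. The functions $\rho^\xi$ therefore have an integrable bound on each compact subset of $\mathcal T_\mu$. Their expectation is holomorphic and may be differentiated under the integral sign. The Hessian inequality passes to the expectation, and (A.1) gives (5.1).

In example (4.3), $\bar\omega(d)=2|d|$, so the branch points $\pm i\mu$ lie on the boundary of $\mathcal T_\mu$. □

## 6. The Central Path under an Arbitrary Distribution

The sector of Theorem 3.2 closes as $\pi_{\min}\to0$. We now find a domain that does not depend on the probabilities. Let

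$$\Gamma:=\max_{x,x'\in\mathcal P}\bar\omega(x-x').$$

### 6.1 A Domain Independent of the Probabilities

**Theorem 6.1** *Under A3 and A4, the weighted central path $x(\mu)$ extends to a bounded holomorphic function on*

$$\Omega:=\Big\{\mu\ne0\ \Big|\ \sqrt{n+\hat n}\,|\arg\mu|<\frac{8\sqrt2\,|\mu|}{\Gamma+16\sqrt2\,|\mu|}\Big\}.$$

**Proof.** First suppose that the support is finite. Then A3 and A4 imply A2. Write $\theta=\arg\mu$ and $\lambda=\sqrt\vartheta\,|\theta|<1/2$. We apply Lemma A.1 over $\Omega$ to the solutions of (2.3) with $v_j=\sqrt{\mu w_j}$ and with $|\arg s_j|<\pi/4$ for all $N$ indices.

The ratios $y_j/s_j=\mu w_j/s_j^2$ lie in an open half-plane. All arguments of $y_j$ and $s_j$ are at most $\pi/4+1/2<\pi/2$ in absolute value, so the first equation in (3.4) bounds the solutions for bounded $\mu$. For real $\mu$, (2.5) gives uniqueness. It remains to exclude a solution with $\max_j|\arg s_j|=\pi/4$.

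For such a solution put $\chi_j=\theta/2-\arg s_j$. The first-stage variables have weight one, so (2.5) gives

$$\sum_{j\le n}\sin^2\chi_j\le\vartheta\sin^2(\theta/2)\le\lambda^2/4.\tag{6.1}$$

Thus $|\chi_j|<0.26$ for $j\le n$. The arguments $\theta/2\pm\chi_j$ of $x_j$ and of its dual slack are then less than $\pi/4$ in absolute value. The value $\pi/4$ must therefore occur in a scenario. Dividing the dual variables of that scenario by its probability gives a solution of (2.1). Since $\vartheta\ge2$, Lemma 5.1 yields

$$\bar\omega(\operatorname{Im}x)\ge2|\mu|\,(1-\sqrt2\lambda-\lambda^2/2)>0.\tag{6.2}$$

We have $\operatorname{Re}x\in\mathcal P$ and $A\operatorname{Im}x=0$. As $\mathcal P$ is bounded, $\operatorname{Im}x$ has entries of both signs. Let $\alpha_+=\max_j\arg x_j$, $\alpha_-=-\min_j\arg x_j$, and $\alpha=(\alpha_++\alpha_-)/2$. The point $\operatorname{Re}x+t\operatorname{Im}x$ lies in $\mathcal P$ for $-\cot\alpha_+\le t\le\cot\alpha_-$. By convexity of the cotangent,

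$$\bar\omega(\operatorname{Im}x)\le\frac\Gamma{\cot\alpha_++\cot\alpha_-}\le\frac\Gamma2\tan\alpha.\tag{6.3}$$

Now $2\alpha=\chi_j-\chi_k$ for two first-stage indices. Convexity of $\sin^2$ on $[-\pi/4,\pi/4]$ and (6.1) give $2\sin^2\alpha\le\lambda^2/4$. Hence $\tan\alpha\le\lambda/\sqrt{8-\lambda^2}$. Combining this with (6.2) and (6.3), we obtain

$$\Gamma\lambda\ge8\sqrt2\,|\mu|\sqrt{1-\lambda^2/8}\;(1-\sqrt2\lambda-\lambda^2/2)\ge8\sqrt2\,|\mu|\,(1-2\lambda).$$

This contradicts $\mu\in\Omega$. Lemma A.1 gives the extension. It satisfies $\operatorname{Re}x\in\mathcal P$ and $|\operatorname{Im}x_j|\le\operatorname{Re}x_j$, so it is bounded in terms of $\mathcal P$ alone.

For a general distribution, draw an infinite independent sample, and let $x_K(\mu)$ be the path for the first $K$ draws. These paths are holomorphic and uniformly bounded on $\Omega$. Almost surely, the sample averages of $\rho^\xi(\mu,x)$ converge to their expectations for all rational $\mu>0$ and rational $x$. By convexity the convergence is uniform on $\mathcal P$. Hence $x_K(\mu)\to x(\mu)$ for rational $\mu>0$, and Vitali's theorem gives a bounded holomorphic limit on $\Omega$.

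Finally, $E[\rho]$ is finite, concave in $\mu$ and convex in $x$, so it is continuous. The unique minimizer $x(\mu)$ is therefore continuous, and it agrees with the limit for all $\mu>0$. □

As $\mu_0/\Gamma\to0$, Theorem 6.1 guarantees a Taylor radius at $\mu_0$ of at least

$$(8\sqrt2-o(1))\,\frac{\mu_0^2}{\Gamma\sqrt{n+\hat n}}.\tag{6.4}$$

Asymptotically this is the radius of Theorem 3.2 with $1/\pi_{\min}$ replaced by $(\Gamma/\mu_0)^2/32$.

### 6.2 Optimality of the Constant

**Proposition 6.1** *Fix $n\ge4$ and $\hat n=2$. For every $\mu_0\in(0,1)$ there is a two-scenario problem satisfying A3 and A4, with $\Gamma=4$, such that the Taylor radius of $x(\mu)$ at $\mu_0$ is at most*

$$(8\sqrt2+o(1))\,\frac{\mu_0^2}{\Gamma\sqrt{n-2}}\qquad(\mu_0\to0).$$

*Consequently no sector is valid for all distributions with given $n,\hat n$ as above and $\Gamma=4$. Since $n$ may be large, the constant $8\sqrt2$ in (6.4) cannot be increased.*

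**Proof.** Let $R=\sqrt{(n-2)/2}$ and

$$\mathcal P=\{(1+t,\,1-t,\,R+t,\dots,R+t)\mid-1\le t\le1\}.$$

Let the first-stage cost be $2R\mu_0t$. Both scenarios have the $W$ and $p$ of (4.3). The first has $q=t$ and probability $\mu_0^3$, and the second has $q=0$. Then $\Gamma=4$. With $z$ the multiplier of the first scenario, the path satisfies

$$2R\mu_0-\mu\varphi(t)+\mu_0^3z=0,\qquad t=\frac{2\mu z}{1-z^2},\tag{6.5}$$

where

$$\varphi(t)=\frac1{1+t}-\frac1{1-t}+\frac{2R^2}{R+t}=2R-4t+O(t^2).$$

At $\mu=\mu_0$ the solution is $t=z=0$. Put $\mu=\mu_0+\mu_0^2\tau$, eliminate $t$, and divide the first equation by $2R\mu_0^2$. It becomes

$$\tau=\tau_0(z)+O(\mu_0),\qquad \tau_0(z):=\frac{4z}{R(1-z^2)},$$

uniformly for bounded $\tau$ and for $z$ in compact sets avoiding $\pm1$.

On the segment from $0$ to $i$ we have $|\tau_0|\le2/R$, and $\tau_0'(i)=0$. Fix $\epsilon>0$, and choose a bounded connected open neighborhood $V$ of this segment on which $|\tau_0|<2/R+\epsilon/2$. For small $\mu_0$, Rouché's theorem gives a unique solution $\tau(z)$ near $\tau_0(z)$. It is holomorphic on $V$, real for real $z$, and converges uniformly to $\tau_0$. Thus $|\tau(z)|<2/R+\epsilon$ on $V$, and $\tau'$ has a zero in $V$ by Hurwitz's theorem.

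Suppose the path were holomorphic on $|\tau|<2/R+\epsilon$. The first equation in (6.5) would make the multiplier a meromorphic function $Z(\tau)$ on that disk. We have $Z(\tau(z))=z$ for small real $z$, and hence on all of $V$. Then $\tau$ is injective on $V$, which contradicts the vanishing of its derivative. The radius in $\mu$ is therefore at most $(2/R+\epsilon)\mu_0^2$, and $2/R=8\sqrt2/(\Gamma\sqrt{n-2})$. □

## 7. Concluding Remarks

The quantities $\sqrt{K(n+\hat n)}$ and $\sqrt{n+K\hat n}$ in the short-step bounds for the weighted and standard barriers measure the worst-case angular distance from the central path to a complex singularity. Both arise from the single cone $\mathcal V_N$. Under A3 and A4 the expected barrier recourse function retains a tube of width proportional to $\mu$ for every distribution, while the guaranteed radius for its central path falls to order $\mu^2$.

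These results are sharp over classes of problems, and an individual problem may have a larger domain. They give the exact guaranteed reach of Taylor predictors, but they do not improve the order of the known iteration bounds. In the first-stage variables we found the largest universal Dikin ellipsoid and the widest universal tube. A description of the full common domain in those variables, comparable to (3.1), remains open. We also do not know whether the radius $1/\sqrt2$ holds for semidefinite recourse.

## Appendix

### A Holomorphic Functions

The first lemma is the standard continuation argument.

**Lemma A.1** *Let $U\subseteq\mathbb C^k$ be open and connected, let $O\subseteq U\times\mathbb C^m$ be open, and let $\mathcal Z$ be the zero set of a holomorphic map $G:O\to\mathbb C^m$. Suppose that:*

1. *the Jacobian of $G$ in the last $m$ variables is nonsingular on $\mathcal Z$;*
2. *the part of $\mathcal Z$ over each compact subset of $U$ is compact;*
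3. *exactly one point of $\mathcal Z$ lies over some point of $U$.*

*Then $\mathcal Z$ is the graph of a holomorphic map on $U$.*

**Proof.** By the implicit function theorem, the projection $\mathcal Z\to U$ is locally biholomorphic. It is proper by condition 2, so the number of points in a fiber is finite and locally constant. By connectedness and condition 3, this number is one. □

We also use Carathéodory's coefficient inequality. If $\phi$ is holomorphic with $\operatorname{Re}\phi\ge0$ on $|t|<R$, then

$$|\phi^{(k)}(0)|\le2\,k!\,R^{-k}\operatorname{Re}\phi(0)\qquad(k\ge1).\tag{A.1}$$

### B An Inequality for Points in a Right-Angled Sector

**Lemma B.1** *Let $s_1,\dots,s_l$ be nonzero complex numbers with $|\arg s_j|\le\pi/4$. Put*

$$m_j=\frac{|s_j-1|^2}{|s_j|},\qquad D=\sum_j|s_j-1|^2,\qquad B=\sum_j\frac{|s_j-1|^2}{s_j}.$$

*(i) We have $\sum_jm_j^2\le|B|^2$ and $|D-B|\le\sqrt D\,|B|$.*

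*(ii) If $|\arg s_j|=\pi/4$ for some $j$, then $|B|^2\ge D/2$.*

**Proof.** The terms of $B$ have moduli $m_j$ and make pairwise angles of at most $\pi/2$. This gives the first inequality in (i). The second follows from

$$|D-B|=\Big|\sum_j|s_j-1|^2\,\frac{s_j-1}{s_j}\Big|\le\sum_j|s_j-1|\,m_j\le\sqrt D\,|B|.$$

For (ii), assume after renumbering and conjugation that $\arg s_1=-\pi/4$. Write $|s_1|=(1+a)/\sqrt2$ with $a>-1$. Then $|s_1-1|^2=(1+a^2)/2$, and direct calculation gives

$$\epsilon:=1-\sqrt2\,m_1=\frac{a(1-a)}{1+a},\qquad g:=m_1^2-\frac{|s_1-1|^2}2=\frac{(1+a^2)(1-a)^2}{4(1+a)^2}\ge0.\tag{B.1}$$

Let $B'$ and $D'$ be the sums over $j\ge2$. If $D'=0$, then $|B|^2-D/2=g\ge0$. Otherwise write

$$B'=m\,e^{i(\psi-\pi/4)},\qquad D'=\sqrt2\,mt,$$

with $m,t>0$ and $0\le\psi\le\pi/2$. The quantity to be bounded is

$$F:=|B|^2-\frac D2=g+m\Big[\sqrt2(1-\epsilon)\sin\psi+m-\frac t{\sqrt2}\Big].$$

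Part (i), applied to $B'$ and $D'$, reads

$$\sqrt2\,m\ge2t+1/t-2(\cos\psi+\sin\psi).$$

With $m$ and $\psi$ fixed, increasing $t$ decreases $F$. We may therefore increase $t$ until equality holds. Put $\delta=t+1/t-2\ge0$. Since $\cos\psi+\sin\psi\ge1$, we then have

$$\sqrt2\,m\le t+\delta,\qquad F=g+\frac m{\sqrt2}\big[\delta+2-2\cos\psi-2\epsilon\sin\psi\big].\tag{B.2}$$

If $\epsilon\le0$, the bracket is nonnegative and so is $F$.

Suppose $\epsilon>0$. Then $0<a<1$ and $\epsilon\le(1-a)/2\le1/2$. The bracket is at least $\delta+2-2\sqrt{1+\epsilon^2}\ge\delta-\epsilon^2$, so only the case $\delta<\epsilon^2$ remains. In that case $\sqrt t-1/\sqrt t<\epsilon$. This implies $\sqrt t<1+\epsilon$ and $t<1+\epsilon\sqrt t<1+\epsilon+\epsilon^2$. Consequently

$$t+\delta<1+\epsilon+2\epsilon^2\le1+2\epsilon\le2-a.$$

By (B.2), $F\ge g-\epsilon^2(2-a)/2$. By (B.1),

$$g=\frac{\epsilon^2}4\Big(1+\frac1{a^2}\Big)\ge\frac{\epsilon^2}{2a}\ge\frac{\epsilon^2(2-a)}2.$$

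Hence $F\ge0$. □
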